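# Sharp Violation Bounds for Min-Pacing on Predicted Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

An auto-bidder can enforce a budget and a cost-per-acquisition (CPA) target by forecasting its remaining cost and value curves and re-solving for a bid multiplier at every tick. Yang, Zuo and Kim bound the violation of this min-pacing controller by a multiple of $N\epsilon$, where $N$ is total traffic and $\epsilon$ is the curve error, plus a traffic-error term that grows logarithmically with the horizon. For the same controller and assumptions, we reduce the leading term to $N\epsilon\,e^{-\Theta(d/\epsilon)}$, where $d$ is the distance from the optimal multiplier to the bid floor, and we remove the logarithm. With exact traffic forecasts, our budget bound is attained for every traffic profile, and our CPA bound is asymptotically attained within a factor $e^2$. We then add a guard that needs no knowledge of $\epsilon$ and, for small enough errors, limits violation to the forecast error of one tick. For both controllers, the value lost to curve error is quadratic to leading order. We prove lower bounds for general controllers and extend the guarantees to random auction outcomes.

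## 1 Introduction

Advertisers delegate bidding to systems that must collect value while respecting a budget and an efficiency target. Both constraints are checked at the end of the campaign, but the multiplier that turns values into bids is set throughout the day.

Existing guarantees are of two kinds. Feedback controllers adjust dual variables from observed outcomes. On $T$ i.i.d. auctions they achieve $O(\sqrt T)$ regret and ratio violation [2]. Forecast-based controllers plan against a prediction of the remaining campaign. For the Generative Response Model (GRM), Yang, Zuo and Kim [1, Theorem 5.4] bound the violation of each constraint by
$$\rho\,(N\epsilon+H_I\kappa). \tag{1}$$
Here $\rho\ge1$ is a ratio of slopes, $\kappa$ is proportional to the traffic error, and $H_I$ is about $\ln T$ under uniform traffic. We know of no later improvement. Yet (1) shows no gain from replanning, because holding the first multiplier all day already gives $N\epsilon+\kappa$.

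We measure that gain by following the violation that would result if a given multiplier were held from now on. Replanning keeps correcting forecast errors until the multiplier reaches its floor. Curve error moves the multiplier by only $O(\epsilon)$ each time the remaining traffic halves. The floor is therefore reached when exponentially little traffic is left, and only the error on that traffic becomes a violation.

**Contributions.** We replace (1) by bounds that are never larger and whose leading term is exponentially smaller (Theorem 1), and we show that they are sharp (Theorem 2). A guarded controller removes the dependence on total traffic (Theorem 3), also under random outcomes (Corollary 4). We bound the value lost to forecast error, which [1] does not (Theorem 5). Finally, we prove limits on what other controllers can achieve (Theorem 6).

## 2 Problem Setup

**Ticks and response curves.** We use the model of [1]. Tick $t=1,\dots,T$ has $I_t>0$ opportunities, and the bidder first commits to $\alpha_t\in\mathcal A=[\underline\alpha,\bar\alpha]$. The per-opportunity cost $C_t$ and value $V_t$ are fixed, nonnegative, nondecreasing and differentiable functions on $\mathcal A$. For the CPA target $\tau>0$, put $\Psi_t=C_t-\tau V_t$. Write
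$$N_t=\sum_{k\ge t}I_k,\qquad N=N_1,\qquad I_{\max}=\max_t I_t,\qquad H_I=\sum_t I_t/N_t .$$
We index the two constraints by $j\in\{C,\Psi\}$, with $g^C_t=C_t$ and $g^\Psi_t=\Psi_t$. A bar denotes a horizon aggregate, as in $\bar g^j_t=N_t^{-1}\sum_{k\ge t}I_kg^j_k$.

**Constraints.** The initial slacks are the budget $S^C_1=B$ and the CPA slack $S^\Psi_1=\Delta$. They evolve by $S^j_{t+1}=S^j_t-I_tg^j_t(\alpha_t)$, and the violation is $\mathrm{Viol}_j=-S^j_{T+1}$.

We assume that some constant multiplier satisfies both constraints. Without this, (1) fails even at zero error. The largest such multiplier $\alpha^*$ is the single-multiplier optimum, and $d=\alpha^*-\underline\alpha\ge0$ is the *margin*.

**Slope assumptions.** As in [1], for all $t$ and throughout $\mathcal A$:

- (C1) $0<m_C\le\bar C_t'\le\bar L_C$ and $C_t'\le L_C$.
- (C2) $0<m_\Psi\le\bar\Psi_t'$ and $|\Psi_t'|\le L_\Psi$.

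Since $\bar C_t'\ge\bar\Psi_t'$, we may take $m_C\ge m_\Psi$. Put $\rho_j=L_j/m_j\ge1$. An individual $\Psi_t$ need not be monotone.

**Forecasts.** At tick $t$ the controller receives forecasts of $N_t$, $\bar C_t$ and $\bar V_t$. The forecast curves are continuous and may depend on the history in any way. Let $\epsilon_I\ge0$, $\epsilon_C>0$ and $\epsilon_V\ge0$ be uniform upper bounds on the three errors. The controller does not know them. Set
$$\epsilon_\Psi=\epsilon_C+\tau\epsilon_V,\qquad \kappa_j=\epsilon_I\Big(\sup_{t,\alpha}|\bar g^j_t(\alpha)|+\epsilon_j\Big),\qquad \kappa=\max_j\kappa_j .$$
The predicted total $\widehat G^j_t$ is the traffic forecast times the forecast of $\bar g^j_t$. It satisfies
$$|\widehat G^j_t-N_t\bar g^j_t|\le E^j_t:=N_t\epsilon_j+\kappa_j . \tag{2}$$
In this notation, (1) reads $\mathrm{Viol}_j\le\rho_j(N\epsilon_j+H_I\kappa_j)$.

## 3 Min-Pacing and Guarded Min-Pacing

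**Root solves.** The controller of [1] solves $\widehat G^j_t(\alpha)=S^j_t$ for each constraint. If $\mathcal A$ contains no root, the solve returns $\bar\alpha$ for a slack constraint and $\underline\alpha$ for an infeasible one. We use only two properties of the result $\alpha^j_t$:
$$\alpha^j_t>\underline\alpha\ \Rightarrow\ \widehat G^j_t(\alpha^j_t)\le S^j_t,\qquad \alpha^j_t<\bar\alpha\ \Rightarrow\ \widehat G^j_t(\alpha^j_t)\ge S^j_t . \tag{3}$$
*Min-pacing* executes $\hat\alpha_t=\min\{\alpha^C_t,\alpha^\Psi_t\}$.

**Guarded control law.** Fix $q\in[0,1)$ and let $M_t=\max_{k\le t}(\hat\alpha_k-\underline\alpha)$. *Guarded min-pacing* executes
$$\alpha_t=\begin{cases}\hat\alpha_t&\text{if }\hat\alpha_t-\underline\alpha\ge qM_t,\\ \underline\alpha&\text{otherwise.}\end{cases}$$
The guard treats a large fall in the planned multiplier as a sign of optimistic forecasts, and it saves the slack that remains. The case $q=0$ is plain min-pacing. Rounding a near-boundary solution to the boundary is a known device in revenue management [8, 9]. Here the threshold is set by the controller's own earlier plans.

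## 4 Theoretical Analysis

The analysis rests on the *projected violation*
$$Z^j_t(a)=\sum_{k\ge t}I_kg^j_k(a)-S^j_t ,$$
which is the final violation if $a$ is held from tick $t$ onward. We treat min-pacing (§4.1–4.2), the guard (§4.3), random outcomes (§4.4), value (§4.5) and general controllers (§4.6). Appendix A contains the complete proofs.

### 4.1 Prediction error and constraint violation

**Definition (Residual traffic).** Let $h_t=\sum_{k<t}I_k/N_{k+1}$ for $t\le T$. The function $R$ interpolates the points $(h_t,N_t)$ linearly, with $R(y)=N$ for $y\le0$ and $R(y)=I_T$ for $y\ge h_T$.

The piece starting at $h_n$ has slope $-N_{n+1}$, and on it $N_{n+1}\le R\le N_{n+1}+I_{\max}$. Hence on $[0,\infty)$ the function $R$ is convex and satisfies $-R\le R'\le-(R-I_{\max})$. Integrating gives
$$Ne^{-y}\le R(y)\le Ne^{-y}+I_{\max}\qquad(y\ge0). \tag{4}$$

**Parameters.** Let $x_j=m_jd/\epsilon_j$ be the ratio of margin to error. Choose $\ell\in[0,L_\Psi]$ with $\Psi_t'\ge-\ell$ for all $t$, and put
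$$\theta=\frac{L_\Psi-\ell}{L_\Psi+\ell},\qquad \omega=\theta+(1-\theta)\rho_\Psi\in[1,\rho_\Psi].$$
The choice $\ell=L_\Psi$ is always allowed and gives $\omega=\rho_\Psi$. If every $\Psi_t$ is nondecreasing, then $\ell=0$ gives $\omega=1$.

**Theorem 1 (Constraint violation bounds).** *Under (C1)–(C2), min-pacing satisfies*
$$\mathrm{Viol}_C\le\epsilon_C\,R\Big(x_C+\frac{m_C}{\bar L_C}\Big)+\kappa_C, \tag{5}$$
$$\mathrm{Viol}_\Psi\le\min\Big\{N\epsilon_\Psi+\kappa_\Psi,\ \ \epsilon_\Psi\,R\Big(\frac{x_\Psi-1}{\omega}\Big)+2\kappa\Big\}. \tag{6}$$

*Proof sketch.* We construct a decreasing reference multiplier whose projected violation stays below $E^j_t$. For the budget it falls by $(\epsilon_C/m_C)I_t/N_{t+1}$ per tick. The violation is at most the value of $E^C_t$ when the reference meets the floor. For CPA, underbidding can also hurt. Tracking the level $\theta E_t$ balances the two directions of error and multiplies the rate of descent by $\omega$. ∎

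Both bounds are at most $N\epsilon_j+\kappa_j$, so they imply (1) with the factors $\rho_j$ and $H_I$ removed. By (4) they also give
$$\mathrm{Viol}_C\le N\epsilon_Ce^{-x_C}+I_{\max}\epsilon_C+\kappa_C,\qquad \mathrm{Viol}_\Psi\le N\epsilon_\Psi e^{-(x_\Psi-1)/\omega}+I_{\max}\epsilon_\Psi+2\kappa .$$
For fixed $d>0$, the coefficient of $N$ vanishes faster than every power of the curve error.

**Remark on the existence of roots.** The appendix of [1] observes that only the last tick matters for the budget if a root exists at every tick. That condition concerns the realized trajectory. It fails when earlier errors have drained the budget, as in the instances below. Theorem 1 does not assume it.

### 4.2 The bounds are sharp

**Theorem 2 (Sharpness).** *Let $\epsilon_I=0$, and fix the curve errors and $d\ge0$.*

*(a) For every traffic profile and all $0<m_C\le\bar L_C$, some instance makes (5) an equality.*

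*(b) For all $0<m_\Psi\le L_\Psi$ and $\ell\in[0,L_\Psi]$, there are instances with $I_t\equiv1$ on which, as $T\to\infty$, min-pacing has*
$$\mathrm{Viol}_\Psi\ge(e^{-2}-o(1))\,\epsilon_\Psi R\big((x_\Psi-1)/\omega\big).$$

*Proof sketch.* In (a), cost is affine and always underpredicted. In (b), the slope of $\Psi_t$ switches between $L_\Psi$ and $-\ell$, and the sign of the forecast error switches with it. ∎

Thus the slope ratio $\rho_C$ plays no part in the worst-case budget exponent. Under (C2) alone, $\rho_\Psi$ does enter the CPA exponent.

### 4.3 Guarding removes the dependence on total traffic

**Theorem 3 (One-tick violation).** *Guarded min-pacing always satisfies (5) and $\mathrm{Viol}_\Psi\le N\epsilon_\Psi+\kappa_\Psi$. It also satisfies*
$$\mathrm{Viol}_j\le I_{\max}\epsilon_j+\kappa_j$$
*in each of the following cases:*

*(i) $qx_j\ge1$ and every $g^j_t$ is nondecreasing (monotonicity is automatic for the budget);*

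*(ii) $j=\Psi$ and $q\big(x_\Psi-1-\kappa/(N\epsilon_\Psi)\big)\ge1$.*

*Proof sketch.* Consider the last bid above the floor. The guard keeps it at least $\epsilon_j/m_j$ above the floor, so the drop that follows offsets the curve error on all later ticks. ∎

By Theorem 2, plain min-pacing has worst-case violation linear in $N$ for fixed errors and margin. The guard makes it independent of $N$.

### 4.4 Random auction outcomes

**Assumptions.** Suppose now that $S^j_t$ falls by $I_tg^j_t(\alpha_t)+\xi^j_t$ at tick $t$, where
$$\mathbb E\big[e^{u\xi^j_t}\mid\text{past}\big]\le e^{u^2\nu^2I_t/2}\quad\text{for all }u\in\mathbb R .$$
Bounded outcomes that are conditionally independent within a tick have this property. The model of §2 is the case $\nu=0$.

**Corollary 4 (Realized violation).** *Fix $\mu>0$ and $\delta\in(0,1)$. Put $z=8\nu^2\ln(8/\delta)/\mu$, and suppose $d':=d-(\mu+z/N)/m_\Psi\ge0$. With probability at least $1-\delta$, Theorems 1 and 3 hold for the realized violations, with $(\epsilon_j,\kappa_j,d)$ replaced by $(\epsilon_j+\mu,\ \kappa_j+z,\ d')$.*

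For example, take $q=1/2$, $x_\Psi\ge6$ and $\mu=m_\Psi d/16$. Theorem 3 then applies to both constraints once $N\ge4(\kappa+2z)/(m_\Psi d)$. With bounded tick sizes, both realized violations are $O(1+\kappa+\ln(1/\delta))$, even under a persistent forecast bias.

### 4.5 Prediction error and value

Let $\mathrm{Loss}=\sum_tI_t\big(V_t(\alpha^*)-V_t(\alpha_t)\big)$. Following [1], define the average marginal efficiency and its dispersion by
$$\tilde\lambda=\frac{\bar V_1'(\alpha^*)}{\bar C_1'(\alpha^*)},\qquad \sigma^2=\frac1N\sum_tI_t\Big(\frac{V_t'(\alpha^*)}{C_t'(\alpha^*)}-\tilde\lambda\Big)^2 .$$

**Assumptions.**

- (D1) $d_0:=\min\{d,\bar\alpha-\alpha^*\}>0$.
- (D2) $C_t'(\alpha^*)>0$, and $f_t=V_t-\tilde\lambda C_t$ is twice differentiable with $f_t''\ge-\Lambda$ for some $\Lambda\ge0$.
- (D3) $I_t\le\chi N_{t+1}$ for $t<T$. Uniform traffic has $\chi=1$.

By (D1), one constraint is tight at $\alpha^*$. Let $sN\ge0$ be the slack of the other.

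**Theorem 5 (Quadratic value loss).** *Under (C1)–(C2) and (D1)–(D3), for every $q\in[0,1)$,*
$$\mathbb E[\mathrm{Loss}]\le O\Big(N\sigma^2+N\epsilon_\Psi^2+I_T\epsilon_\Psi+\kappa+\nu^2H_I+\nu\sqrt{I_T}+\min\{\nu\sqrt N,\ \nu^2/s\}\Big).$$
*The minimum is read as $\nu\sqrt N$ when $s=0$. The constant depends only on $m_\Psi,L_C,L_\Psi,\tau,\Lambda,\chi,d_0,q$ and the length $|\mathcal A|$.*

*Proof sketch.* A Hardy-type inequality bounds the mean squared displacement of the multiplier by the mean squared forecast error. One constraint ends nearly tight, which cancels the first-order loss. ∎

The term $N\sigma^2$ has the order of the structural gap in [1, Theorem 5.2]. It vanishes when $C_t'(\alpha)=\alpha V_t'(\alpha)$, as in second-price auctions with calibrated values. In that case, with unit ticks and fixed $s>0$, the expected loss is $O(T\epsilon_\Psi^2+\kappa+\ln T)$.

### 4.6 Limits for other controllers

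A general controller sees $B,\Delta,\tau,\mathcal A,T$, the forecasts so far, and past outcomes. Call it *exact* if it is deterministic and, whenever all forecasts are correct, it meets both constraints with $\mathrm{Loss}\le0$. Guarded min-pacing is exact for every $q$, since correct forecasts give $\alpha_t\equiv\alpha^*$.

**Theorem 6 (Lower bounds).** *Fix $m_C$ and $\epsilon_C$. The following hold on instances with $\nu=\sigma=0$ and $\rho_C=1$.*

*(a) Fix any traffic profile and any margin with $x_C<1$. Every exact controller has an instance with $\epsilon_I=0$ and $\mathrm{Viol}_C\ge N\epsilon_C(1-x_C)^2/4$.*

*(b) Fix any traffic profile, any margin, $\epsilon_I<I_T$ and $\gamma<1$. Every exact controller has an instance with $\mathrm{Viol}_C\ge I_T\epsilon_C+\gamma\kappa_C$.*

*(c) Let traffic be uniform, $T$ even and $\epsilon_C\le m_C/2$. Every controller, even a randomized one that knows $\epsilon_C$, has an instance with $\epsilon_I=0$ and*
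$$\mathbb E\big[\mathrm{Loss}+(2/m_C)\,\mathrm{Viol}_C^+\big]\ge N\epsilon_C^2/(8m_C^2).$$

*Proof sketch.* Each instance hides a shift in cost until late in the campaign. ∎

Part (a) and Theorem 3 locate a sharp threshold at $x_C=1$. Below it, no exact controller avoids overspend linear in $N$. Above it, any $q\in[1/x_C,1)$ guarantees $I_{\max}\epsilon_C+\kappa_C$, and part (b) shows that this is optimal under uniform traffic. Part (c) shows that the quadratic term in Theorem 5 can be avoided only by a violation of the same order.

## 5 Numerical Illustration

Take $T=48$, the horizon used in [1], with uniform traffic, $\rho_C=1$ and $\epsilon_I=0$. The table gives bounds on overspend in units of $N\epsilon_C$. Its entries are evaluations of the formulas above; we ran no auction experiments.

| $x_C$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| Bound (1) | 1 | 1 | 1 | 1 | 1 |
| Min-pacing, exact worst case | 0.374 | 0.144 | 0.060 | 0.030 | 0.021 |
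| Guarded, $q=1/2$, upper bound | 0.374 | 0.144 | 0.021 | 0.021 | 0.021 |

## 6 Related Work

**Control and pacing.** Balseiro et al. [2] and Lucier et al. [3] analyze feedback controllers that take the minimum of a budget bid and a ratio bid. These need no forecasts, and [2] requires strong monotonicity only near the optimum. Their rates are therefore not directly comparable with ours.

**Forecasting and control.** Receding-horizon pacing is used in practice [4, 5]. The model, the controller, the slope assumptions and the efficiency dispersion used here all come from [1], the closest prior work.

**Re-solving.** In price-based revenue management with known demand, Jasin [6] obtains logarithmic loss by re-solving. Wang and Wang [7] obtain constant regret against the optimal policy. Our $\nu^2H_I$ term reflects the same mechanism as [6]. Bumpensanti and Wang [8] threshold re-solved solutions. Ao, Jiang and Simchi-Levi [9] attract them to the boundary, and also obtain regret quadratic in the error of a prior demand estimate. These works treat hard inventory limits and bound revenue. We bound the violation of two coupled constraints, one of which has increments of either sign.

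**Allocation with predictions.** Lyu and Cheung [10] use updated forecasts of total demand, and Balseiro et al. [11] pace from samples of shifted distributions. Their regret bounds are linear in the prediction error and do not require our slope conditions.

## 7 Conclusion

Replanning suppresses curve error exponentially in the ratio of margin to error, and traffic error does not accumulate. We determined the exact worst-case overspend that curve error causes for min-pacing, and the sharp exponent for CPA. With enough margin, a simple guard confines violation to one tick's error and keeps the value loss quadratic. All results retain the global slope conditions of [1]. The exact constant in (6), and the best coefficient of its traffic term, remain open.

## A Full Proofs

### A.1 Properties of the projected violation

Extend each $g^j_t$ continuously to $\mathbb R$ with slope $m_j$ outside $\mathcal A$. All slope bounds then hold for difference quotients on $\mathbb R$. We drop $j$ when it is clear, and write $\eta=\epsilon/m$ and $\eta_t=E_t/(mN_t)$. Note that $N_{T+1}=0$ and $Z_{T+1}\equiv\mathrm{Viol}$. The following hold for every $q$.

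- **(F1)** $Z_{t+1}(a)=Z_t(a)+I_t\big(g_t(\alpha_t)-g_t(a)\big)$. In particular, $Z_{t+1}(\alpha_t)=Z_t(\alpha_t)$.
- **(F2)** $Z_t(a)-Z_t(a')\ge mN_t(a-a')$ for $a\ge a'$.
- **(F3)** If $a\in\{\alpha_t,\hat\alpha_t\}$ and $a>\underline\alpha$, then $Z_t(a)\le E_t$.
- **(F4)** If $\alpha^j_t<\bar\alpha$, then $Z^j_t(\alpha^j_t)\ge-E_t$. Consequently, if $a\le\bar\alpha$, $u\ge0$ and $Z^j_t(a)\le uE_t$, then $\alpha^j_t\ge a-(1+u)\eta_t$.

(F1) follows from the definition and (F2) from (C1)–(C2). For (F3), we have $\alpha^j_t\ge a>\underline\alpha$, so (2) and (3) give $Z_t(a)\le Z_t(\alpha^j_t)\le E_t$. The first part of (F4) also follows from (2) and (3). Its second part is trivial if $\alpha^j_t\ge a$, and otherwise follows from the first part and (F2).

These facts remain true if $m$ is decreased or $E_t$ is increased. Both constraints therefore satisfy them with the *common parameters* $m=m_\Psi$, $\epsilon=\epsilon_\Psi$ and $E_t=N_t\epsilon_\Psi+\kappa$.

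**Lemma A.1.** *If $n\le T$, $b\ge\underline\alpha$ and $Z_n(b)\le E_n$, then*
$$\mathrm{Viol}\le\max\{E_n-mN_{n+1}(b-\underline\alpha),\ E_{n+1}\}.$$
*In particular, $\mathrm{Viol}_j\le N\epsilon_j+\kappa_j$.*

*Proof.* By (F1) and (F2), $Z_{n+1}(\underline\alpha)\le Z_n(\alpha_n)-mN_{n+1}(\alpha_n-\underline\alpha)$. If $\alpha_n>b$, then $Z_n(\alpha_n)\le E_n$ by (F3). If $\alpha_n\le b$, then $Z_n(\alpha_n)\le E_n-mN_{n+1}(b-\alpha_n)$ by (F2). In both cases
$$Z_{n+1}(\underline\alpha)\le E_n-mN_{n+1}(b-\underline\alpha).$$
Now let $t>n$. If $\alpha_t=\underline\alpha$, then $Z_{t+1}(\underline\alpha)=Z_t(\underline\alpha)$. Otherwise $Z_{t+1}(\underline\alpha)\le Z_{t+1}(\alpha_t)\le E_t\le E_{n+1}$. This proves the bound. For the last claim, take $n=1$ and $b=\alpha^*$. ∎

**Lemma A.2.** *Suppose every $g_t$ is nondecreasing and $Z_1(a_1)\le E_1$. Put $a_t=a_1-\eta h_t$. Then $Z_t(a_t)\le E_t$ whenever $a_t\ge\underline\alpha$.*

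*Proof.* Suppose $t<T$, $a_t\ge\underline\alpha$ and $Z_t(a_t)\le E_t$. If $\alpha_t\le a_t$, then (F1) gives $Z_{t+1}(a_t)\le E_t$. If $\alpha_t>a_t$, then $Z_{t+1}(a_t)\le Z_{t+1}(\alpha_t)\le E_t$ by (F1)–(F3). Since $a_t-a_{t+1}=\eta I_t/N_{t+1}$, (F2) gives $Z_{t+1}(a_{t+1})\le E_t-\epsilon I_t=E_{t+1}$. ∎

### A.2 Proof of Theorem 1 (Constraint Violation Bounds)

*Step 1 (budget).* Use the budget parameters, and let $y=x_C+m_C/\bar L_C$. Put $a_1=\alpha^*+\epsilon_C/\bar L_C=\underline\alpha+\eta y$. By (C1), $Z_1(a_1)\le Z_1(\alpha^*)+N\epsilon_C\le E_1$.

Let $n\le T$ be the last tick with $h_n\le y$. Lemma A.2 gives $Z_n(a_n)\le E_n$, where $a_n=\underline\alpha+\eta(y-h_n)$. Moreover,
$$E_n-m_CN_{n+1}(a_n-\underline\alpha)=\epsilon_CR(y)+\kappa_C\ge E_{n+1}.$$
Lemma A.1 now gives (5), for every $q$.

*Step 2 (a reference path for CPA).* The first bound in (6) is part of Lemma A.1. For the second, let $q=0$ and use the common parameters. Put
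$$K=L_\Psi(1-\theta)=\ell(1+\theta),\qquad b_t=\alpha^*-\eta-\omega\eta h_t-\frac{\omega\kappa}{mN_t}.$$
Then $m\omega=m\theta+K$ and $b_t-b_{t+1}=\omega\eta_tI_t/N_{t+1}$.

Redefine $a_t=\alpha^*-\eta h_t$. Since $\omega\ge1$, we have $b_t\le a_t-\eta_t$. Whenever $b_t\ge\underline\alpha$, Lemma A.2 gives $Z^C_t(a_t)\le E_t$, and (F4) then gives
$$\alpha^C_t\ge a_t-2\eta_t\ge b_t-\eta_t. \tag{7}$$

*Step 3 (invariant).* We claim that $Z^\Psi_t(b_t)\le\theta E_t$ whenever $b_t\ge\underline\alpha$. This holds at $t=1$ because $b_1\le\alpha^*$.

Suppose it holds at some $t<T$ with $b_t\ge\underline\alpha$. By (F4) and (7), $\alpha_t-b_t\ge-(1+\theta)\eta_t$. If also $\alpha_t-b_t\le(1-\theta)\eta_t$, then $-\ell\le\Psi_t'\le L_\Psi$ gives $\Psi_t(\alpha_t)-\Psi_t(b_t)\le K\eta_t$. By (F1),
$$Z^\Psi_{t+1}(b_t)\le\theta E_t+KI_t\eta_t. \tag{8}$$
If instead $\alpha_t-b_t>(1-\theta)\eta_t$, then $\alpha_t>\underline\alpha$, and (F1)–(F3) give
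$$Z^\Psi_{t+1}(b_t)\le E_t-(1-\theta)mN_{t+1}\eta_t=\theta E_t+(1-\theta)mI_t\eta_t .$$
So (8) holds again, because $m\le L_\Psi$. Using (F2) and $m\eta_t\ge\epsilon$,
$$Z^\Psi_{t+1}(b_{t+1})\le\theta E_t+(K-m\omega)I_t\eta_t=\theta(E_t-mI_t\eta_t)\le\theta E_{t+1}.$$

*Step 4 (reaching the floor).* Let $y=(x_\Psi-1)/\omega$ and $r=R(y)+\kappa/\epsilon$. We must show $\mathrm{Viol}_\Psi\le\epsilon r+\kappa$. If $r\ge N$, this follows from Lemma A.1.

Otherwise $y>0$, and since $r\ge I_T$, some $n<T$ has $N_{n+1}\le r<N_n$. Convexity gives $R(y)\ge N_n-N_{n+1}(y-h_n)$, that is,
$$y-h_n\ge\frac{N_n-r}{N_{n+1}}+\frac{\kappa}{\epsilon N_{n+1}} .$$
Therefore
$$b_n-\underline\alpha=\omega\eta\Big(y-h_n-\frac{\kappa}{\epsilon N_n}\Big)\ge\eta\,\frac{N_n-r}{N_{n+1}}>0 .$$
Step 3 and Lemma A.1 give $\mathrm{Viol}_\Psi\le\max\{E_n-\epsilon(N_n-r),\,E_{n+1}\}=\epsilon r+\kappa$. ∎

### A.3 Proof of Theorem 2 (Sharpness)

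In each part we use the parameters of the constraint in question, and set $\alpha^*=\underline\alpha+d$, $\bar\alpha=\alpha^*+2\eta$ and $\Delta=0$. The forecasts of $\bar C_t$ and $\bar\Psi_t$ are strictly increasing, so (3) determines the bids.

**Part (a).** Let $C_t(\alpha)=\epsilon+w_t(\alpha-\underline\alpha)$. Take $w_t=m$ for $t\ge2$, and define $w_1$ by $I_1w_1+mN_2=\bar L_CN$. Then (C1) holds with $L_C=w_1$. Set $B=\sum_tI_tC_t(\alpha^*)$. Let $V_t$ be a constant, forecast correctly, and so large that $\Psi_t<0$ on $\mathcal A$. Then $\alpha^\Psi_t\equiv\bar\alpha$.

Forecast $\bar C_t-\epsilon$, so that the budget root solves $Z_t(a)=\epsilon N_t$. Take $y$, $n$ and $a_t$ from Step 1 of A.2. We have $Z_1(a_1)=\epsilon N$, and $Z_t$ has slope exactly $mN_t$ for $t\ge2$. By (F1) and induction, $Z_t(a_t)=\epsilon N_t$ and $\alpha_t=a_t$ for all $t\le n$.

Hence $Z_{n+1}(\underline\alpha)=\epsilon R(y)>\epsilon N_{n+1}$. Every later bid is $\underline\alpha$, and $\mathrm{Viol}_C=\epsilon R(y)$.

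**Part (b).** *Step 1 (instance).* Write $L=L_\Psi$. Define $w_t$ and $W_t=\sum_{k\ge t}w_k$ backward from $W_{T+1}=0$. Take $w_t=-\ell$ if $W_{t+1}-\ell\ge mN_t$, and $w_t=L$ otherwise. By induction,
$$mN_t\le W_t\le mN_t+L+\ell. \tag{9}$$
Let $\Psi_t(\alpha)=w_t(\alpha-\alpha^*)$, $C_t(\alpha)=c+L\alpha$ and $V_t=(C_t-\Psi_t)/\tau$. Choose $c$ so that all cost and value curves and their forecasts are nonnegative, and choose $B$ so that $\alpha^C_t\equiv\bar\alpha$. All assumptions hold.

Either forecast $\bar\Psi_t\pm\epsilon$ can be produced by shifting cost by $\pm\epsilon_C$ and value by $\mp\epsilon_V$. On $\mathcal A$ we can write $Z_t(a)=W_t(a-\beta_t)$, with $\beta_1=\alpha^*$.

*Step 2 (alternating errors).* Let $t_0$ be the first tick with $\beta_t<\underline\alpha+\eta$. Before $t_0$, forecast $\bar\Psi_t-\epsilon$ when $w_t=L$, and $\bar\Psi_t+\epsilon$ otherwise. The root is $\beta_t+\epsilon N_t/W_t$ in the first case and $\beta_t-\epsilon N_t/W_t$ in the second. Inductively $\beta_t\le\alpha^*$, so the root lies in $\mathcal A$, and (F1) gives
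$$\beta_t-\beta_{t+1}=\frac{\epsilon N_t|w_t|}{W_tW_{t+1}} .$$
Both values of $w_t$ satisfy $|w_t|=\theta w_t+K$, with $K$ as in A.2.

Fix $u>0$. By (9), uniformly over ticks with $N_t\ge uT$,
$$\frac{N_t}{W_t}=\frac1m+o(1),\qquad \sum_{k<t}\frac{w_k}{W_{k+1}}=\ln\frac{T}{N_t}+o(1),\qquad \sum_{k<t}\frac m{W_{k+1}}=\ln\frac T{N_t}+o(1). \tag{10}$$
The middle estimate uses $w_k/W_{k+1}=\ln(W_k/W_{k+1})+O(T^{-2})$. For such $t\le t_0$ we obtain $\alpha^*-\beta_t=\omega\eta\ln(T/N_t)+o(1)$. Taking $u$ small shows that $t_0$ exists for large $T$, and that
$$N_{t_0}/T\to e^{-(x_\Psi-1)^+/\omega}.$$

*Step 3 (persistent optimism).* From $t_0$ on, forecast $\bar\Psi_t-\epsilon$. The root $p_t=\beta_t+\epsilon N_t/W_t$ starts below $\underline\alpha+2\eta$. While it exceeds $\underline\alpha$ it is played, and (F1) gives $p_{t+1}=p_t-\epsilon/W_{t+1}$.

By (10), the first $t_1\ge t_0$ with $p_{t_1}\le\underline\alpha$ exists for large $T$ and has $N_{t_1}\ge(e^{-2}-o(1))N_{t_0}$. At that tick $Z_{t_1}(\underline\alpha)\ge\epsilon N_{t_1}$. All remaining bids are therefore $\underline\alpha$, and $\mathrm{Viol}_\Psi\ge\epsilon N_{t_1}$. Comparing with (4) completes the proof. ∎

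### A.4 Proof of Theorem 3 (One-Tick Violation)

The unconditional bounds were proved for every $q$ in Lemma A.1 and Step 1 of A.2.

If every bid is $\underline\alpha$, then $\mathrm{Viol}_j=Z^j_1(\underline\alpha)\le0$. Otherwise let $n$ be the last tick with $\alpha_n>\underline\alpha$. By (F1)–(F3) and the guard,
$$\mathrm{Viol}_j=Z^j_{n+1}(\underline\alpha)\le E^j_n-m_jN_{n+1}qM_n=I_n\epsilon_j+\kappa_j+N_{n+1}(\epsilon_j-m_jqM_n).$$
The claim therefore holds if $qM_n\ge\epsilon_j/m_j$.

In case (i), this inequality holds when $M_n\ge d$. When $M_n<d$, every bid is at most $\alpha^*$, and monotonicity gives $\mathrm{Viol}_j\le0$.

In case (ii), apply (F4) to both constraints with the common parameters, $a=\alpha^*$ and $u=0$. This gives $\hat\alpha_1\ge\alpha^*-\eta_1$, so
$$qM_n\ge q(d-\eta_1)=q\eta\big(x_\Psi-1-\kappa/(N\epsilon_\Psi)\big)\ge\eta .\qquad∎$$

### A.5 Proof of Corollary 4 (Realized Violation)

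We use the maximal Azuma–Hoeffding inequality. If a martingale starts at zero and has conditionally sub-Gaussian increments whose deterministic variance proxies sum to at most $v$, then its absolute value ever exceeds $b$ with probability at most $2e^{-b^2/(2v)}$.

*Step 1 (tail sums).* We may assume $\nu>0$. Put $\Xi^j_t=\sum_{k\ge t}\xi^j_k$. We show that for all $\mu,z>0$,
$$\Pr\big(\exists j,t:\ |\Xi^j_t|>\mu N_t+z\big)\le8p,\qquad p=e^{-\mu z/(8\nu^2)}. \tag{11}$$
Fix $j$ and an integer $i\ge1$. Suppose a tick with $(i-1)z/\mu<N_t\le iz/\mu$ has $|\Xi^j_t|>\mu N_t+z$. Then $|\Xi^j_t|>iz$.

Consider the martingale that sums $\xi^j_k$ over the ticks with $N_k\le iz/\mu$. The tail sum $\Xi^j_t$ is a difference of two of its values, so the martingale exceeds $iz/2$ in absolute value. This has probability at most $2p^i$. Summing over $i$ and $j$ gives $4p/(1-p)\le8p$ when $p\le1/2$, and (11) is trivial otherwise.

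*Step 2 (noise as forecast error).* Fix a realization outside the event in (11), and replace $g^j_t$ by $g^j_t+\xi^j_t/I_t$. The run becomes a noiseless run on these shifted curves. Their slopes are unchanged, and (2) holds with $\epsilon_j+\mu$ and $\kappa_j+z$.

On the shifted curves $Z^j_1(\alpha^*)\le\mu N+z$, so by (F2) their margin is at least $d'$. The proofs in A.1, A.2 and A.4 are pathwise. They use only the slope bounds, (2), (3) and feasibility, and their conclusions remain valid when the margin is replaced by a lower bound. They therefore apply. ∎

### A.6 Proof of Theorem 5 (Quadratic Value Loss)

Define $Z^j_t$ from the shifted curves of A.5. Put $m=m_\Psi$, $L=\max_jL_j$ and
$$\zeta_t=\max_{j,\ k\le t}\frac{|\Xi^j_k|}{N_k},\qquad \eta_t=\frac{\epsilon_\Psi+\kappa/N_t+\zeta_t}{m},\qquad E_t=mN_t\eta_t .$$
Then $\eta_t$ is nondecreasing, and (F1)–(F4) hold for both constraints. Let $c=(1-q)d_0/2$, and set
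$$y_t=\min\{\eta_t,c\},\qquad \mathcal M=\sum_tI_ty_t^2,\qquad A_t=\sum_{k\le t}\frac{I_ky_k}{N_k},\qquad r_t=2y_t+\frac Lm(1+\chi)A_{t-1}.$$
The sequence $r_t$ is nondecreasing. Let $n$ be the number of ticks with $r_t<c$. For $t\le n$ we have $y_t=\eta_t$.

*Step 1 (tracking).* Let $\beta_t$ be the unique zero of $\max_jZ^j_t$. We show by induction that for $t\le n$,
$$|\beta_t-\alpha^*|\le\eta_1+\frac Lm\sum_{k<t}\frac{I_k\eta_k}{N_{k+1}},\qquad \alpha_t=\hat\alpha_t,\qquad |\alpha_t-\beta_t|\le\eta_t .$$
The first claim holds at $t=1$ by (F2), since $|\max_jZ^j_1(\alpha^*)|\le N\zeta_1$.

Suppose the first claim holds at $t$. By (D3), $|\beta_t-\alpha^*|\le r_t-\eta_t$, so $\beta_t$ is interior to $\mathcal A$. Then (F4) gives $\hat\alpha_t\ge\beta_t-\eta_t$. Applying (F2) and (F3) to a constraint that is tight at $\beta_t$ gives $\hat\alpha_t\le\beta_t+\eta_t$.

Thus $|\hat\alpha_t-\alpha^*|\le r_t<c$, as at all earlier ticks. The guard is inactive, because $\hat\alpha_t-\underline\alpha>d-c\ge q(d+c)\ge qM_t$.

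Finally, (F1) gives $|\max_jZ^j_{t+1}(\beta_t)|\le LI_t\eta_t$. For $t<T$, (F2) then gives $|\beta_{t+1}-\beta_t|\le LI_t\eta_t/(mN_{t+1})$, which yields the first claim at $t+1$.

*Step 2 (the Hardy–Copson inequality).* Summation by parts gives
$$\sum_tI_tA_t^2=\sum_tN_t(A_t^2-A_{t-1}^2)\le2\sum_tI_ty_tA_t .$$
By Cauchy–Schwarz, $\sum_tI_tA_t^2\le4\mathcal M$, and so $\sum_tI_tr_t^2=O(\mathcal M)$. Since $r_t\ge c$ for $t>n$, we have $N_{n+1}=O(\mathcal M)$. Together with Step 1, this gives $\sum_tI_t(\alpha_t-\alpha^*)^2=O(\mathcal M)$.

By definition, $\sum_tI_tf_t'(\alpha^*)^2\le L_C^2N\sigma^2$. Taylor's theorem, (D2) and $2|ab|\le a^2+b^2$ now give
$$Q:=\sum_tI_t\big(f_t(\alpha^*)-f_t(\alpha_t)\big)\le O(N\sigma^2+\mathcal M).$$

*Step 3 (one constraint ends nearly tight).* Suppose $n\ge1$. Some $j$ has $\alpha_n=\alpha^j_n<\bar\alpha$. For this $j$, (F4) and (F1) give
$$-\mathrm{Viol}_j\le E_n+L|\mathcal A|N_{n+1}.$$
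If $n<T$, then $E_n\le mc(1+\chi)N_{n+1}$ by (D3). Whether or not $n=T$, we conclude that $-\mathrm{Viol}_j\le E_T+O(\mathcal M)$.

*Step 4 (from slack to value).* Put
$$D_j=\sum_tI_t\big(g^j_t(\alpha^*)-g^j_t(\alpha_t)\big)=Z^j_1(\alpha^*)-\mathrm{Viol}_j .$$
We have $\mathrm{Loss}=Q+\tilde\lambda D_C$ and $D_\Psi=D_C-\tau\,\mathrm{Loss}$. Hence $\mathrm{Loss}=p_j(Q+\tilde\lambda D_j)$ for both $j$, where
$$p_C=1,\qquad p_\Psi=\frac1{1-\tau\tilde\lambda}=\frac{\bar C_1'(\alpha^*)}{\bar\Psi_1'(\alpha^*)}\in[1,L/m],\qquad 0\le\tilde\lambda<1/\tau .$$
Let $Y=\max_jp_jZ^j_1(\alpha^*)$. For $n\ge1$, Steps 2 and 3 give
$$\mathrm{Loss}\le\tilde\lambda Y+O(N\sigma^2+\mathcal M+E_T+N\zeta_1^2). \tag{12}$$
This also holds for $n=0$. In that case $N=O(\mathcal M)$, and $\mathrm{Loss}=O(N)$ because $V_t'\le2L/\tau$. Moreover $-Y\le(L/m)N\zeta_1\le(L/m)N(1+\zeta_1^2)$.

*Step 5 (expectations).* Taking $z=\mu N_t$ in (11) gives $\Pr(\zeta_t>2\mu)\le8e^{-\mu^2N_t/(8\nu^2)}$. Hence $\mathbb E\zeta_t^2=O(\nu^2/N_t)$. Also,
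$$\sum_tI_t\min\Big\{c,\frac{\kappa}{mN_t}\Big\}^2\le\int_0^\infty\min\Big\{c,\frac\kappa{mu}\Big\}^2du=\frac{2c\kappa}m .$$
It follows that
$$\mathbb E\mathcal M=O(N\epsilon_\Psi^2+\kappa+\nu^2H_I),\qquad \mathbb E[E_T]=I_T\epsilon_\Psi+\kappa+O(\nu\sqrt{I_T}),\qquad \mathbb E[N\zeta_1^2]=O(\nu^2).$$

Let $j$ be a constraint that is tight at $\alpha^*$ for the unshifted curves, and let $j'$ be the other. Then
$$Y=p_j\Xi^j_1+(U-p_{j'}sN)^+,\qquad U=p_{j'}\Xi^{j'}_1-p_j\Xi^j_1 .$$
Here $\mathbb E\Xi^j_1=0$ and $\mathbb EU^2=O(\nu^2N)$. We have $(U-b)^+\le|U|$ for $b\ge0$, and $(U-b)^+\le U^2/(4b)$ for $b>0$. Thus $\mathbb EY\le O(\min\{\nu\sqrt N,\nu^2/s\})$. Taking expectations in (12) completes the proof. ∎

### A.7 Proof of Theorem 6 (Lower Bounds)

Write $m=m_C$, $\epsilon=\epsilon_C$ and $\eta=\epsilon/m$. For $0<a<\bar\alpha$, consider instances on $\mathcal A=[0,\bar\alpha]$ with
$$C_t(\alpha)=c_t+m(\alpha-a),\qquad V_t(\alpha)=v-(\bar\alpha-\alpha)^2,\qquad \tau=\frac m{4\bar\alpha},\qquad\Delta=0 .$$
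We take $c_t\ge ma$, and $v$ so large that $V_t\ge0$ and $\Psi_t<0$ in all the instances being compared. Then (C1)–(C2) hold with $m_\Psi=m/2$, the CPA constraint is slack, and $\sigma=0$.

The *reference instance* has $c_t\equiv c$ for a large constant $c$, and its budget is $c$ times its total traffic. Its budget constraint says that the traffic-weighted mean bid is at most $a$. Since $V_t$ is strictly increasing and strictly concave, an exact controller with correct forecasts must bid $a$ at every tick.

Each true instance below has the same budget as the reference instance and presents the reference forecasts.

**Part (a).** Put $p=(1-x_C)/2$, and choose $n$ with $u':=N_{n+1}/N<p\le u:=N_n/N$. Let $a=d+\eta u$ and $\bar\alpha=a+1$. The true instance has the reference traffic, with $c_t=c$ for $t<n$ and $c_t=c+\epsilon$ for $t\ge n$. Its margin is $d$, and its curve error is at most $\epsilon$.

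Until it has bid at tick $n$, the controller sees the reference history. It therefore bids $a$ through tick $n$. Even if it bids $0$ afterward,
$$\frac{\mathrm{Viol}_C}{N\epsilon}\ge u-u'(x_C+u)\ge p-u'(p+x_C)\ge p(1-p-x_C)=p^2 .$$

**Part (b).** Give the reference instance traffic $I_T-\epsilon_I$ in its last tick. The true instance differs from it only in that tick, which has traffic $I_T$ and $c_T=c+\epsilon$. Take
$$a=d+\frac{\epsilon I_T+c\epsilon_I}{mN},\qquad\bar\alpha=a+1 .$$
The true margin is $d$, and $c\ge ma$ for large $c$ because $\epsilon_I<N$.

The controller bids $a$ throughout, so $\mathrm{Viol}_C=\epsilon I_T+c\epsilon_I$. Since $\kappa_C=\epsilon_I(c+m+2\epsilon)$, the claim follows for large $c$.

**Part (c).** Take $\bar\alpha=1$ and $a=1/2$. Consider two true instances, with $c_t=c$ in the first half and $c_t=c\pm\epsilon$ in the second. Their optima are $\alpha^*_\pm=(1\mp\eta)/2$. Expanding the square in $V_t$ gives, on each instance,
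$$\mathrm{Loss}+\frac{2(1-\alpha^*_\pm)}m\,\mathrm{Viol}_C=\sum_tI_t(\alpha_t-\alpha^*_\pm)^2 .$$
The first-half bids have the same distribution in both instances. For any bid, the average of its squared distances to $\alpha^*_+$ and $\alpha^*_-$ is at least $\eta^2/4$. On one of the two instances, the right side therefore has expectation at least $N\eta^2/8$. The left side is at most $\mathrm{Loss}+(2/m)\mathrm{Viol}_C^+$. ∎
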